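# An Out-of-Bag Perspective on Multi-Epoch Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

When stochastic gradient descent (SGD) samples with replacement, the data it processes form a bootstrap resample of the training set. We ask whether this single resample reveals the generalization gap of the model it produces. With $N$ samples and fewer than about $\log N$ epochs it does, because the samples that were never drawn form a test set. We prove that the information survives long after these samples run out. For logistic and softmax regression with bounded inputs, in any dimension, the gap is estimated by the covariance between each sample's final training loss and an explicit polynomial in the number of times it was drawn. When the learning rates sum to order $N$, the error after $M\ge\log N$ epochs is $\exp(-\Theta(\log N/\log(eM/\log N)))$ in the worst case, and no estimator using these observations does better. Consistent estimation is therefore possible exactly when $M=N^{o(1)}$. For general smooth convex losses the limit is $\log N$ epochs. The proof rests on a stability bound of every order for SGD that is uniform in dimension and training time.

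## 1 Introduction

### 1.1 Background

Lan, Liu and Schäfer (2025) interpret SGD as a bootstrap, in which the randomness of batch sampling stands in for the randomness of data collection. They relate the generalization gap to the effect of replacing one sample and bound that effect by accumulated gradient covariances. They then show that the empirical covariance is consistent in fixed dimension.

A bootstrap is normally used to estimate an error, and an upper bound does not provide such an estimate. This suggests a direct test of their interpretation. Suppose that we see which samples one run of SGD drew, and the final loss on each training sample. **Can we recover the test loss, and for how many epochs?**

The classical tool is the out-of-bag estimate, which averages the loss over samples that were never drawn (Efron, 1983; Breiman, 1996). About $Ne^{-M}$ such samples remain after $M$ epochs. With $N=60{,}000$ they run out after about eleven epochs, whereas Lan et al. train for hundreds. Other single-run estimators allow longer training, but they use derivatives of the algorithm and assumptions on the design or curvature.

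### 1.2 Our Contributions

We work in the regime where the learning rates sum to order $N$. Here the standard stability bound on the gap is a constant, and the gap itself can be a constant. Our contributions are:

- We prove that SGD on logistic and softmax losses is stable to every order. The joint effect of replacing $r$ draws is at most $(Cr\epsilon)^r$, where $\epsilon$ is the effect of one draw. No strong convexity is needed.
- We construct an estimator of the realized generalization gap from the draw counts and final training losses. It is consistent for $M=N^{o(1)}$ epochs, uniformly over dimensions and over distributions with bounded inputs and bounded test-loss variance. It uses no held-out data, retraining, extra gradients or injected noise.
- We prove a lower bound for logistic regression that matches the error up to the constant in the exponent. We also show that the limit drops to $\log N$ epochs for general smooth convex losses, and that consistent estimation is impossible under random reshuffling.

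### 1.3 Paper Outline

Section 2 introduces the problem through an example. Section 3 states the stability bound, the estimator and the lower bounds. Section 4 applies the results to classification. Section 5 discusses earlier work, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 The Realized Generalization Gap

Our target is the population loss minus the training loss of the particular model that a run returns. This is a random variable. Since the training loss is observed, estimating the gap is equivalent to estimating the population loss of that model.

### 2.2 Out-of-Bag Estimation

The *count* of a sample is the number of times SGD drew it. We call an estimator *count-based* if it depends on the run only through the sequence of drawn indices and the $N$ final training losses. The out-of-bag estimate is count-based. It is consistent for any loss with bounded test variance when $Ne^{-M}\to\infty$.

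For $M\gg\log N$, all counts lie within $O(\sqrt{M\log N})$ of $M$ with high probability. The loss at count zero must then be inferred from a narrow and distant range of counts.

### 2.3 An Idealized Example

The following comparison is motivation and is not used in the proofs. Train logistic regression from the origin with batch size one and learning rate $\eta=1/M$. Let $\ell(t)=\log(1+e^{-t})$ and $g(t)=t-\eta\ell'(t)$.

In the first problem, all training and test inputs are orthonormal. A sample with count $k$ ends with loss $\ell(g^k(0))$, where $g^k$ is the $k$-fold iterate. The test loss stays at $\log2$, so the gap is of constant order. The trace of the empirical gradient covariance is at most $1/4$.

In the second problem, every input is the same unit vector and the labels are fair coin flips. The model has one parameter and its gap tends to zero. The trace of the gradient covariance is nevertheless close to $1/4$ throughout training.

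The size of the gradient covariance thus does not identify the problem that overfits. A plot of final loss against count does. It is flat in the second problem and decreasing in the first, and in both its continuation to count zero is the test loss. We show that this continuation remains possible when the samples interact.

## 3 Theoretical Results

We first show that SGD depends analytically on its draws. We then write the out-of-bag estimate as one value of an analytic function and approximate it by a truncated series. Finally, we determine the limits of all count-based estimators.

### 3.1 Notations

Let $S=(z_1,\dots,z_N)$ be i.i.d. from $D$, and let $L(z;\theta)$ be a loss with $\theta\in\mathbb R^d$. For a function $h(z;\theta)$, write $h(S;\theta)$ and $h(D;\theta)$ for its training and population means.

SGD makes $n=BT$ independent uniform draws $j_1,\dots,j_n\in[N]$, independent of $S$, and groups them into batches $\mathcal B_1,\dots,\mathcal B_T$ of size $B$. From a fixed $A_0$ it computes
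$$A_t=A_{t-1}-\frac{\eta_t}{B}\sum_{a\in\mathcal B_t}\nabla L(z_{j_a};A_{t-1}),$$
with fixed learning rates $0<\eta_t\le Q$. The number of epochs is $M=n/N\ge1$, and the counts are $K_i=\#\{a:j_a=i\}$. We fix a constant $\tau$ with $TQ\le\tau N$, and define
$$\kappa=\frac{\log N}{1+\log_+(M/\log N)},\qquad \log_+=\max(\log,0).$$
As $N\to\infty$, we have $\kappa\to\infty$ if and only if $M=N^{o(1)}$.

Vector norms are Euclidean, and $\|X\|_p$ is the $L^p$ norm of a random variable. For a fixed $\rho>0$, let
$$\mathcal T=\{\theta\in\mathbb C^d:\|\operatorname{Im}\theta\|<\rho\}.$$
A *score* is a measurable function $h(z;\theta)$ that is real for real $\theta$, is holomorphic on $\mathcal T$ with $\|\nabla h\|\le1$ there, and satisfies $\mathbb E_z h(z;A_0)^2<\infty$. Scores are 1-Lipschitz on $\mathcal T$, since $\mathcal T$ is convex. We write
$$\operatorname{Gap}_h=h(D;A_T)-h(S;A_T),\qquad V_h=\mathbb E\big[\operatorname{Var}_{z\sim D}h(z;A_T)\big].$$

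### 3.2 Stability of Every Order

**Assumption 1.** For some $G>0$, the function $L/G$ is a score.

**Assumption 2.** For all $z$, $t$ and $\theta\in\mathcal T$,
$$\|\operatorname{Im}(\theta-\eta_t\nabla L(z;\theta))\|\le\|\operatorname{Im}\theta\|.$$

For infinitesimal imaginary parts, Assumption 2 says that a gradient step is nonexpansive. This is the property used by Hardt, Recht and Singer (2016). Section 4 shows that logistic and softmax losses satisfy both assumptions with absolute constants.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, and let $\epsilon=2GQ/B$. Fix a sequence of $n$ samples to be processed, $r\ge1$ distinct positions in it, and a replacement sample for each position. For $I\subseteq[r]$, let $\theta^I$ be the output of SGD after making the replacements in $I$. Then $\|\theta^I-\theta^\emptyset\|\le\epsilon|I|$. Moreover, every holomorphic $f$ on $\mathcal T$ satisfies*
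$$\Big|\sum_{I\subseteq[r]}(-1)^{r-|I|}f(\theta^I)\Big|\le\Big(\frac{2r\epsilon}{\rho}\Big)^r\sup\big\{|f(\theta)|:\theta\in\mathcal T,\ \|\theta-\theta^\emptyset\|\le3\rho+r\epsilon\big\}.$$

The proof is in Appendix A.1. The first conclusion is the usual stability estimate. The second controls all interactions between replacements, with no dependence on $T$ or $d$.

### 3.3 Continuation of the Out-of-Bag Estimate

For $u\in\mathbb C$, let
$$\Lambda_u(k)=u^ke^{M(1-u)}.$$
For $u\ge0$ this is the likelihood ratio of $\mathrm{Poisson}(uM)$ to $\mathrm{Poisson}(M)$. Weighting sample $i$ by $\Lambda_u(K_i)$ gives the training loss at $u=1$ and an out-of-bag estimate at $u=0$. Set
$$\delta=\min\Big\{1,\frac{\rho}{32eG\tau}\Big\},\qquad\Omega=\{u\in\mathbb C:\operatorname{dist}(u,[0,1])\le\delta\}.$$
In Lemma 2 and Theorem 1, the constants $c,C>0$ depend only on $G$, $\rho$ and $\tau$.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, $N\ge16/\delta$ and $M\le N$. For a score $h$, let $F_i=h(z_i;A_T)-h(D;A_T)$. The entire function*
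$$\Psi(u,v)=\mathbb E[\Lambda_u(K_1)\Lambda_v(K_2)F_1F_2]$$
*vanishes when $uv=0$, and $|\Psi|\le C(1+V_h)$ on $\Omega^2$.*

The proof is in Appendix A.2. The weights have variance exponential in $M$, but the bound on $\Psi$ does not depend on $M$. We can therefore truncate the weights to reduce their variance while keeping the bias small.

Define
$$\psi(\zeta)=1+\frac\delta2\log(1-\zeta),\qquad\zeta_*=1-e^{-2/\delta},$$
so that $\psi(0)=1$ and $\psi(\zeta_*)=0$. Expand $\Lambda_{\psi(\zeta)}(k)=\sum_{j\ge0}c_j(k)\zeta^j$ on the unit disc. With $m=\lfloor\kappa/16\rfloor$, our estimator is
$$w(k)=\sum_{j=0}^mc_j(k)\zeta_*^j,\qquad\widehat{\operatorname{Gap}}_h=\frac1N\sum_{i=1}^Nw(K_i)\big(h(z_i;A_T)-h(S;A_T)\big).\tag{1}$$
The polynomial $w$ depends only on $N$, $M$ and $\delta$. Since $c_0=1$ and $c_1(k)=\frac\delta2(M-k)$, the first nonzero contribution to (1) is a negative multiple of the covariance between count and loss.

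**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $N\ge16/\delta$. For every dimension, distribution, initialization and score $h$,*
$$\mathbb E\big|\widehat{\operatorname{Gap}}_h-\operatorname{Gap}_h\big|\le C\sqrt{1+V_h}\;e^{-c\kappa}.$$

Theorem 1 is our main result, and its proof is in Appendix A.3. Taking $h=L/G$ gives a count-based estimator of $\operatorname{Gap}_L$. For bounded $V_L$, its error is polynomially small in $N$ when $M$ is any fixed multiple of $\log N$. The error tends to zero whenever $M=N^{o(1)}$.

### 3.4 Limits of Count-Based Estimation

In this subsection $B=1$ and $\eta_t=\tau/M$, so the learning rates sum to $\tau N$.

**Theorem 2.** *For every $\tau>0$ there is a constant $C$ with the following property. Let $N\ge C$ and $M\ge\log N$. For the logistic loss, there are a dimension, an initialization, and two distributions with $\|x\|\le1$ and $V_L\le1$, such that every count-based estimator $\widehat E$ satisfies*
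$$\mathbb E\big|\widehat E-\operatorname{Gap}_L\big|\ge C^{-1}e^{-C\kappa}$$
*under at least one of the two distributions.*

The proof is in Appendix A.4. The initialization is nonzero, is common to both distributions, and may be known to the estimator. Together, Theorems 1 and 2 show that the minimax error is $e^{-\Theta(\kappa)}$ up to constant factors.

The next result shows that both analyticity and sampling with replacement matter.

**Proposition 1.** *Fix $\tau>0$. In each of the following settings, for all large $N$, the worst-case error $\mathbb E|\widehat E-\operatorname{Gap}_L|$ of every count-based estimator over problems with $V_L\le1$ is bounded below by a positive constant.*

1. *The losses are convex, infinitely differentiable, 2-Lipschitz and 2-smooth, and $M\ge a\log N$ for a fixed $a>1$.*
2. *The loss is logistic with $\|x\|\le1$, and SGD runs for $M\ge\tau$ epochs that each use every sample exactly once.*

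The proof is in Appendix A.5. The threshold in the first setting is sharp, since the out-of-bag estimate is consistent for $M\le a\log N$ when $a<1$. The second setting is the sampling scheme in Lemma 2 of Lan et al. (2025).

## 4 Applications to Classification

### 4.1 Logistic and Softmax Regression

**Lemma 3.** *Let $\|x\|\le1$ and $Q\le1$. Assumptions 1 and 2 hold for the logistic loss $\ell(y\langle x,\theta\rangle)$, $y\in\{\pm1\}$, with $\rho=\pi/2$ and $G=1$. They hold for the softmax cross-entropy of a linear model, with any number of classes, with $\rho=\pi/4$ and $G=3$.*

The proof is in Appendix A.6. The model may be misspecified, the data may be separable, and the features may be arbitrarily dependent.

### 4.2 Other Test Statistics

The same weights work for every score. In logistic regression, the Brier loss $\ell'(y\langle x,\theta\rangle)^2$ and the squared gradient norm $\|x\|^2\ell'(y\langle x,\theta\rangle)^2$ are scores after division by two. Both are bounded, so Theorem 1 applies to them with no condition on $D$ beyond $\|x\|\le1$. The same is true, at a slower rate, for nonanalytic statistics such as the ramp loss.

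**Corollary 1.** *Consider logistic regression as in Lemma 3, with $N\ge16/\delta$. For every 1-Lipschitz $\varphi:\mathbb R\to[0,1]$, the test value $\mathbb E_{(x,y)\sim D}\,\varphi(y\langle x,A_T\rangle)$ has a count-based estimator with mean absolute error at most $C/\sqrt\kappa$.*

The proof is also in Appendix A.6.

## 5 Related Work

**Bootstrap perspective.** Efron (1983) studies bootstrap error rates according to the number of times a point is repeated. Breiman (1996) develops out-of-bag estimation, and Efron (2014) uses covariances with resampling counts to compute the infinitesimal jackknife. The idea of comparing losses with counts comes from this literature, where the mean count is one and zero counts are plentiful. Theorem 1 extends the range of a single resample from mean count $\log N$ to $N^{o(1)}$. Lan et al. (2025) and Litman and Guo (2026) connect generalization to gradient covariances and use this connection to modify training. We leave the algorithm unchanged and estimate its realized gap.

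**Risk estimation perspective.** Bellec and Tan (2024) and Tan and Bellec (2024, 2026) estimate the risk of iterates by corrections built from Jacobians. Their guarantees concern a fixed number of iterations and, apart from a universality result for square-root ridge, Gaussian designs. Han and Xu (2024) treat gradient descent on designs with independent entries. Park and Lee (2026) obtain single-fit inference for logistic minimizers under structured designs or ridge regularization. Luo, Ren and Barber (2023) maintain $N$ approximate leave-one-out trajectories using Hessians. These methods can be much more accurate than ours under their assumptions. To our knowledge, Theorem 1 is the first consistency result beyond the out-of-bag range that uses only loss values from one run and needs no design model, dimension restriction or lower bound on curvature.

**Algorithmic stability perspective.** Hardt et al. (2016) prove first-order stability of SGD. Lei (2025, Section 6.2) gives second-order bounds, with ridge logistic regression as an example. Giordano, Jordan and Broderick (2019) expand solutions of estimating equations to higher order in the sample weights, assuming an invertible Jacobian. Lemma 1 gives explicit bounds of every order for unregularized iterates.

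**Extrapolation perspective.** Extrapolating Poisson counts by a transformed and truncated series goes back to the unseen species problem (Good and Toulmin, 1956; Efron and Thisted, 1976; Orlitsky, Suresh and Wu, 2016). Truncation after an analytic change of variable is also standard (Barvinok, 2016; Trefethen, 2020). Our lower bound uses moment matching, as in Wu and Yang (2016). What we add is the analyticity of SGD needed for these methods, control of the dependence between training losses, and a hard instance within logistic regression.

## 6 Conclusion

For logistic regression with learning rates summing to order $N$, the draws and final losses of one SGD run determine its generalization gap, in the minimax sense, exactly when the number of epochs is $N^{o(1)}$. This gives a precise meaning to the view of SGD as a bootstrap, together with its range of validity.

The result identifies what information a run contains. We have not tested the estimator numerically, and holding out data is more accurate when that is an option. Our constant $c$ decays exponentially in $\tau$, and our assumptions do not cover neural networks. Finding the correct dependence on $\tau$ is the main open problem.

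## A Proofs

Besides Cauchy's estimates, we use two classical facts.

- **Borel–Carathéodory inequality.** If $f$ is holomorphic on $|t|<2$, $f(0)=0$ and $\operatorname{Im}f\le\rho$, then $|f(1)|\le2\rho$.
- **Two-constants theorem** (Ransford, 1995, Section 4.3, applied to a slit disc). There is an absolute $\omega\in(0,1)$ such that every holomorphic $f$ on the unit disc with $|f|\le1$ satisfies $\max_{|t|=3/4}|f|\le(\max_{[0,1/2]}|f|)^\omega$.

We write $\sigma(t)=1/(1+e^{-t})$. On the strip $|\operatorname{Im}t|\le\pi/2$ we have $\operatorname{Re}e^{-t}\ge0$. Hence $|\sigma(t)|\le1$ and $|\sigma'(t)|=|\sigma(t)\sigma(-t)|\le1$ there.

### A.1 Proof of Lemma 1

Let $U_{z,t}(\theta)=\theta-\eta_t\nabla L(z;\theta)$. An SGD step is an average of $B$ such maps. Apply Assumption 2 at $\theta+isv$, with $\theta,v$ real, and let $s\to0$. This shows that the Jacobian of $U_{z,t}$ has norm at most one on $\mathbb R^d$. Thus SGD steps are nonexpansive on $\mathbb R^d$.

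For $\zeta\in\mathbb C^r$, define $\Theta(\zeta)$ by modifying the original run as follows. In the step $t$ containing the $a$-th chosen position, add
$$\zeta_a\frac{\eta_t}{B}\big(\nabla L(z;\theta)-\nabla L(z';\theta)\big),$$
where $\theta$ is the current iterate and $z'$ is the replacement for $z$. While $\theta\in\mathcal T$, this term has norm at most $\epsilon|\zeta_a|$. We have $\Theta(\mathbf 1_I)=\theta^I$. For $p\in[0,1]^r$, nonexpansiveness gives
$$\|\Theta(p)-\theta^\emptyset\|\le\epsilon\sum_ap_a,\tag{2}$$
which proves the first claim.

Now take $\zeta=p+q$ with $q\in\mathbb C^r$. Each step is a convex combination of maps $U_{z,t}$, plus a term of norm at most $\epsilon|q_a|$ for each chosen position in its batch. By Assumption 2, the convex combination does not increase the norm of the imaginary part. By induction, if $\epsilon\sum_a|q_a|<\rho$, every iterate has imaginary part of norm at most $\epsilon\sum_a|q_a|$. Thus $\Theta$ is holomorphic on this set and takes values in $\mathcal T$.

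Suppose $|q_a|\le\rho/(2r\epsilon)$ for all $a$. For a real unit vector $v$, the function $t\mapsto v^\top(\Theta(p+tq)-\Theta(p))$ satisfies the hypotheses of the Borel–Carathéodory inequality. Hence $\|\operatorname{Re}\Theta(p+q)-\Theta(p)\|\le2\rho$. With (2), this gives
$$\|\Theta(p+q)-\theta^\emptyset\|\le3\rho+r\epsilon.$$
Cauchy's estimate on this polydisc bounds $|\partial_1\cdots\partial_r(f\circ\Theta)(p)|$ by the right-hand side in the lemma. The alternating sum is the integral of this derivative over $[0,1]^r$. ∎

### A.2 Proof of Lemma 2

**Moments.** We have $K_i\sim\mathrm{Binomial}(n,1/N)$, $\epsilon M\le2G\tau$ and $M\ge1$. Thus $\epsilon\le C$ and $\|\epsilon K_i\|_4\le C$.

Replace $z_1$ by an independent copy and keep the draws. The new output has the law of $A_T$, is independent of $z_1$, and lies within $\epsilon K_1$ of $A_T$. Since $h(z_1;\cdot)-h(D;\cdot)$ is 2-Lipschitz,
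$$\|F_1\|_2\le\sqrt{V_h}+2\|\epsilon K_1\|_2\le C\sqrt{1+V_h}.\tag{3}$$
These estimates hold for all $M\ge1$.

**Vanishing.** We have $\Lambda_0(k)=e^M\mathbf 1\{k=0\}$. Condition on draws with $K_1=0$ and on $z_2,\dots,z_N$. Then $A_T$ and $F_2$ are fixed, and $F_1$ has mean zero. So $\Psi(0,v)=0$, and likewise $\Psi(u,0)=0$.

**Change of measure.** Let $\nu$ be uniform on $\{3,\dots,N\}$, and let $e_1,e_2$ be the point masses at 1 and 2. For complex $p,q$, define
$$\mu_{p,q}=\nu+p(e_1-\nu)+q(e_2-\nu),\qquad\Phi(p,q)=\mathbb E_S\int F_1F_2\,d\mu_{p,q}^{\otimes n},$$
where the integral is over index sequences.

Let $u,v\in\Omega$ and $Z=N-2+u+v$. The measure with masses $u/N,v/N,1/N,\dots,1/N$ equals $(Z/N)\mu_{u/Z,v/Z}$. Therefore
$$\Psi(u,v)=\Pi(u,v)\,\Phi(u/Z,v/Z),$$
where
$$\Pi(u,v)=\mathbb E[\Lambda_u(K_1)\Lambda_v(K_2)]=\Big(1+\frac{u+v-2}{N}\Big)^ne^{-M(u+v-2)}.$$
We have $|u+v-2|\le4\le N/4$, and $|\log(1+t)-t|\le|t|^2$ for $|t|\le1/2$. Since $M\le N$, it follows that
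$$|\Pi(u,v)-1|\le CM/N\quad\text{on }\Omega^2.\tag{4}$$
It remains to bound $\Phi(u/Z,v/Z)$.

**Expansion.** Choose $u_0,v_0\in[0,1]$ within $\delta$ of $u,v$. We have $|u/Z-u/N|\le16/N^2\le\delta/N$, and the same holds for $v$. Hence
$$\mu_{u/Z,v/Z}=\mu^0+\alpha_1(e_1-\nu)+\alpha_2(e_2-\nu),\qquad|\alpha_1|+|\alpha_2|\le4\delta/N,$$
where $\mu^0=\mu_{u_0/N,v_0/N}$ is a probability measure.

Expand the $n$-fold product, and let $J$ be the set of positions that do not carry $\mu^0$. If $|J|=r$, the corresponding coefficients have total modulus at most $(4\delta/N)^r$. Each multiplies the expectation of an alternating sum as in Lemma 1, with
$$f(\theta)=\prod_{i=1}^2\big(h(z_i;\theta)-h(D;\theta)\big).$$
The base sequence is drawn from $\nu$ on $J$ and from $\mu^0$ elsewhere. Each replacement is $z_1$ or $z_2$. For $r=0$ the sum is just $f(\theta^\emptyset)$.

We couple the base sequence to the actual draws. Redraw every position in $J$ from $\nu$. Outside $J$, redraw each occurrence of 1 from $\nu$ with probability $1-u_0$, and each occurrence of 2 with probability $1-v_0$. This gives the required law, and $\|\theta^\emptyset-A_T\|\le\epsilon(K_1+K_2+r)$. The supremum in Lemma 1 is therefore at most
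$$\prod_{i=1}^2\big(|F_i|+6\rho+2\epsilon(K_1+K_2+2r)\big).$$
By (3), its expectation is at most $C(1+V_h)(1+r)^2$. Finally,
$$\binom nr\Big(\frac{4\delta}{N}\Big)^r\Big(\frac{2r\epsilon}{\rho}\Big)^r\le\Big(\frac{8e\delta M\epsilon}{\rho}\Big)^r\le2^{-r}.$$
Summing over $r$ proves the lemma. ∎

### A.3 Proof of Theorem 1

Since $\operatorname{Gap}_h=-\frac1N\sum_iF_i$, (3) gives $\|\operatorname{Gap}_h\|_2\le C\sqrt{1+V_h}$. If $\kappa<16$, then $m=0$ and the estimator is zero, so the theorem follows.

Assume $\kappa\ge16$. Put $\bar M=\max(M,\log N)$ and $\lambda=\log(e\bar M/\log N)\ge1$, so that $\kappa\lambda=\log N$. Then $\log N\ge16$ and
$$1\le m\le\bar M\le N^{1/16}\log N\le\sqrt N.$$
From (1),
$$\widehat{\operatorname{Gap}}_h-\operatorname{Gap}_h=X+Y\operatorname{Gap}_h,\qquad X=\frac1N\sum_iw(K_i)F_i,\quad Y=\frac1N\sum_i(w(K_i)-1).\tag{5}$$
The pairs $(K_i,F_i)$ are exchangeable. We bound the diagonal and off-diagonal terms of $\mathbb EX^2$ and $\mathbb EY^2$.

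**Size of the weights.** For $t\ge0$ we have $\mathbb Et^{K_1}\le e^{M(t-1)}$. Thus, for $|u-1|\le1$,
$$\mathbb E|\Lambda_u(K_1)|^4\le\exp\big(M(|u|^4-1-4\operatorname{Re}(u-1))\big)\le e^{11M|u-1|^2}.$$
On the circle $|\zeta|=R_0:=\frac12\sqrt{m/\bar M}$ we have $|\psi(\zeta)-1|\le R_0$. Hence $\|\Lambda_{\psi(\zeta)}(K_1)\|_4\le e^{11m/16}\le2^m$ there. Cauchy's formula and Minkowski's inequality give $\|c_j(K_1)\|_4\le2^mR_0^{-j}$, and so
$$\|w(K_1)\|_4\le2(16\bar M/m)^{m/2}.$$
The function $t\log(16\bar M/t)$ increases on $(0,\bar M]$. Therefore
$$m\log\frac{16\bar M}{m}\le\frac\kappa{16}\log(256\lambda e^{\lambda-1})\le\frac{\kappa\lambda}2=\frac{\log N}2.$$
We conclude that $\|w(K_1)\|_4\le2N^{1/4}$.

**Diagonal terms.** Redraw each occurrence of index 1 uniformly from $\{2,\dots,N\}$. Let $F_1^\circ$ be the value of $F_1$ for the resulting run. Whichever positions were redrawn, the new sequence is i.i.d. uniform on $\{2,\dots,N\}$. So $F_1^\circ$ is independent of $K_1$. Also $|F_1-F_1^\circ|\le2\epsilon K_1$. By (3),
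$$\|w(K_1)F_1\|_2\le\|w(K_1)\|_2\|F_1^\circ\|_2+2\|w(K_1)\|_4\|\epsilon K_1\|_4\le C\sqrt{1+V_h}\,N^{1/4}.$$

**Off-diagonal terms.** Let $R=1-e^{-1-2/\delta}$ and $\gamma=\zeta_*/R<1$. For $|\zeta|\le R$,
$$-\delta/2\le\operatorname{Re}\psi(\zeta)\le1+\delta/2,\qquad|\operatorname{Im}\psi(\zeta)|\le\pi\delta/4.$$
Since $1/4+\pi^2/16<1$, we have $\psi(\zeta)\in\Omega$. Write
$$\Psi(\psi(\zeta_1),\psi(\zeta_2))=\sum_{j,l\ge0}a_{jl}\zeta_1^j\zeta_2^l,\qquad a_{jl}=\mathbb E[c_j(K_1)c_l(K_2)F_1F_2].$$
Lemma 2 and Cauchy's estimate give $|a_{jl}|\le C(1+V_h)R^{-j-l}$.

The series vanishes identically when either variable equals $\zeta_*$. Thus every row and every column of the absolutely summable array $(a_{jl}\zeta_*^{j+l})$ sums to zero. It follows that
$$\mathbb E[w(K_1)w(K_2)F_1F_2]=\sum_{j,l\le m}a_{jl}\zeta_*^{j+l}=\sum_{j,l>m}a_{jl}\zeta_*^{j+l}.$$
The last sum has modulus at most $C(1+V_h)\gamma^{2m+2}$. With the diagonal bound,
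$$\mathbb EX^2\le C(1+V_h)\big(N^{-1/2}+\gamma^{2m+2}\big).$$

**Normalization.** By (4), the function
$$\mathbb E[(\Lambda_u(K_1)-1)(\Lambda_v(K_2)-1)]=\Pi(u,v)-\Pi(u,1)-\Pi(1,v)+1$$
is bounded by $CM/N$ on $\Omega^2$. The same coefficient estimate gives $|\mathbb E[(w(K_1)-1)(w(K_2)-1)]|\le CM/N$. Since $M\le\sqrt N$ and $\mathbb E(w(K_1)-1)^2\le C\sqrt N$, we get $\mathbb EY^2\le CN^{-1/2}$.

Applying Cauchy–Schwarz to (5) bounds the mean absolute error by $C\sqrt{1+V_h}\,(N^{-1/4}+\gamma^{m+1})$. We have $\kappa\le\log N$, $m+1\ge\kappa/16$ and $1-\gamma\ge e^{-2/\delta}/2$. The theorem follows with $c=e^{-2/\delta}/32$. ∎

### A.4 Proof of Theorem 2

Constants in this proof depend only on $\tau$. Take $N$ large enough that $\eta=\tau/M\le1$. For $s\in[1/2,1]$, the map $g_s(t)=t+\eta s\,\sigma(-t)$ is an increasing 1-Lipschitz bijection of $\mathbb R$.

**Step 1: Reduction to independent samples.** Let $\nu$ be a compactly supported law of $(s,b)\in[1/2,1]\times\mathbb R$. Use $J$ coordinate blocks of dimension two, and set $A_0=(R,0)$ in each block, where $R>\sqrt2\max|b|$. To generate a sample, draw $(s,b)\sim\nu$ and a uniform block. The label is 1. The input is $(b/R,\sqrt{s-b^2/R^2})$ in that block and zero elsewhere. It has squared norm $s$ and initial margin $b$.

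With probability at least $1-N^2/J$, the training samples occupy distinct blocks. Sample $i$ then has final margin $g_{s_i}^{K_i}(b_i)$. In every case, at most $N$ blocks move and $\|A_T-A_0\|\le\eta T$. Therefore
$$|L(D;A_T)-\mathbb E_\nu\ell(b)|\le N\eta T/J.\tag{6}$$
We will construct two laws, use the same $R$ for both, and choose $J$ last.

**Step 2: The two laws.** Let $W=3\sqrt{M\log N}\le3M$ and $K_*=\lceil M+W\rceil$, so that $\tau\le\eta K_*\le5\tau$. By Bernstein's inequality, all counts lie in $[M-W,M+W]$ with probability at least $1-2N^{-5/4}$.

Fix an integer $r\ge1$ and a real number $a$. Let $\xi$ be the average of $r+2$ independent uniform variables on $[-1,1]$. Its density $q$ is $C^r$ and is supported in $[-1,1]$. Differentiating one convolution factor at a time gives $\|q^{(i)}\|_\infty\le(r+2)^{i+1}$ for $i\le r$.

Put $s_l=\frac12+\frac l{2r}$ for $0\le l\le r$. Under $\nu_0$, let $s=s_l$ with probability $2^{1-r}\binom rl$ for even $l$. Under $\nu_1$, do the same for odd $l$. In both cases take $\xi$ independent of $s$ and set
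$$b=g_s^{-K_*}(a+\xi).$$

**Step 3: The observations are close.** Let $\alpha=9\tau\sqrt{\log N/M}$ and suppose $\alpha\le1/2$. For a count $k\in[M-W,M+W]$, put $j=K_*-k$, so that $0\le\eta j\le\alpha$. Given $s$ and $k$, the final margin has density
$$f_s(t)=q\big(g_s^j(t)-a\big)\,(g_s^j)'(t).$$
This density vanishes outside $[a-2,a+1]$.

Fix a real $t$, and let $s$ be complex with $|s|\le1/\alpha$. By induction, the first $j$ iterates of $g_s$ from $t$ stay within distance 1 of $t$. They are holomorphic in $s$, and $|(g_s^j)'(t)|\le(1+\eta|s|)^j\le e$.

To compute $\partial_s^rf_s(t)$ at $s'\in[1/2,1]$, we may replace $q$ by its degree-$r$ Taylor polynomial at $g_{s'}^j(t)-a$. Within complex distance 2 of that point, the polynomial is bounded by $(r+2)e^{2(r+2)}$. Cauchy's estimate on the disc $|s-s'|\le1/(2\alpha)$ gives
$$|\partial_s^rf_s(t)|\le r!\,(2\alpha)^r(r+2)e^{2r+5}\qquad\text{for }s\in[1/2,1].$$
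Up to sign, the difference of the two mixture densities is $2^{1-r}$ times an $r$-th finite difference in $s$ with spacing $1/(2r)$. Its modulus is therefore at most $\alpha^r(r+2)e^{2r+5}$. Integrating over $t$, the two laws of the final margin satisfy
$$\operatorname{TV}\le(C_0\alpha)^r,\tag{7}$$
where $C_0\ge2$ is absolute. This holds for every $a$, and it is trivial if $\alpha>1/2$.

**Step 4: The test losses differ.** We show that for some $a$,
$$|\mathbb E_{\nu_0}\ell(b)-\mathbb E_{\nu_1}\ell(b)|\ge e^{-Cr}.\tag{8}$$
In the coordinate $v=e^{-t}$, the loss is $\log(1+v)$ and $g_s$ becomes
$$\phi_s(v)=v\exp\Big(-\frac{\eta sv}{1+v}\Big).$$
Let $\beta=1/(100(1+\tau))$ and take complex $|v|\le\beta$. By induction, the first $K_*$ iterates have modulus at most $2\beta$, because the accumulated exponent has modulus at most $4\beta\eta K_*\le1/5$. It also follows that $|\phi_s^{K_*}(v)-v|\le|v|/4$.

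By Rouché's theorem, for $|u|\le\beta/2$ the equation $\phi_s^{K_*}(v)=u$ has exactly one solution in $|v|<\beta$. This solution is holomorphic in $u$. For $u>0$ it is positive, by the intermediate value theorem. Thus
$$H_s(u)=\log\big(1+\phi_s^{-K_*}(u)\big)$$
is holomorphic and bounded by $1/2$ on $|u|\le\beta/2$.

We next bound one Taylor coefficient of $H_s$. Consider formal series $v+\sum_{i\ge1}P_i(s)v^{i+1}$, where $P_i$ is a polynomial of degree at most $i$. Call the sum of the terms in $s^iv^{i+1}$, $i\ge0$, the *top part*. These series form a group under composition, and taking the top part is a homomorphism. Indeed, the $i$-th coefficient of a composition or inverse is a polynomial in the given coefficients, homogeneous of weight $i$ when $P_j$ has weight $j$.

The top part of $\log(1+v)$ is $v$. The top part of $\phi_s$ is $ve^{-\eta sv}$, whose inverse, by Lagrange inversion, is
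$$\sum_{i\ge0}\frac{(i+1)^{i-1}}{i!}(\eta s)^iu^{i+1}.$$
This dominates $u/(1-\eta su)$ coefficientwise. The $K_*$-fold iterate of the latter is $u/(1-K_*\eta su)$, and composition preserves domination between series with nonnegative coefficients. So the coefficient of $u^{r+1}$ in $H_s$ is a polynomial in $s$ of degree $r$, with leading coefficient at least $(\eta K_*)^r\ge\tau^r$.

On $|u|\le\beta':=\beta/(2e)$, define
$$\Delta(u)=2^{1-r}\sum_{l=0}^r(-1)^l\binom rl\,\mathbb E\,H_{s_l}(ue^{-\xi}).$$
This function is holomorphic and bounded by 1. Its coefficient of $u^{r+1}$ has modulus at least
$$2^{1-r}\,r!\,(2r)^{-r}\tau^r\,\mathbb Ee^{-(r+1)\xi}\ge\Big(\frac\tau{4e}\Big)^r,$$
by Jensen's inequality and $r!\ge(r/e)^r$. Cauchy's estimate and the two-constants theorem give
$$\Big(\max_{[0,\beta'/2]}|\Delta|\Big)^\omega\ge\Big(\frac\tau{4e}\Big)^r\Big(\frac{3\beta'}4\Big)^{r+1}.$$
Since $\Delta(0)=0$, the maximum is attained at some $u>0$. With $a=-\log u$, the left-hand side of (8) equals $|\Delta(u)|$, which proves (8). This choice also gives $\ell(b)\le1/2$ under both laws, so $V_L\le1$ for large $J$.

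**Step 5: Conclusion.** Choose $C_1$ so that $M\ge C_1\log N$ implies $C_0\alpha\le(eM/\log N)^{-1/4}$.

If $M\ge C_1\log N$, take $r=\lceil8\kappa\rceil$. Then (7) is at most $N^{-2}$. Given the draws and distinct blocks, the final margins are independent. The two laws of all the observations are therefore within total variation distance $N^{-1}+2N^{-5/4}+2N^2/J$.

If $M<C_1\log N$, then $\log N\le C\kappa$. Take $r=1$ and replace $\nu_1$ by $(1-\frac1{4N})\nu_0+\frac1{4N}\nu_1$. The total variation distance is then at most $1/4+2N^2/J$, and the separation in (8) is divided by $4N$.

In both cases, for large $N$ and $J$, the distance is at most $1/2$. The numbers $\mathbb E_{\nu_0}\ell(b)$ and $\mathbb E_{\nu_1}\ell(b)$ differ by some $\Delta_*\ge e^{-C(1+\kappa)}$. Integrate the triangle inequality against the common part of the two observation laws. This shows that any estimator of $\mathbb E_\nu\ell(b)$ has mean absolute error at least $\Delta_*/4$ under one of them.

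Choose $J$ so that (6) is at most $\Delta_*/8$. Since the training loss is observed, every count-based estimator of the gap has error at least $\Delta_*/8$ under one of the two distributions. ∎

### A.5 Proof of Proposition 1

**First setting.** Choose $\beta\in(0,1)$ with $a(1-\beta+\beta\log\beta)>1$. By Chernoff's bound and a union bound, all counts are at least $k_0=\lceil\beta M\rceil$ with probability tending to one.

Let $p:\mathbb R\to[0,1]$ be infinitely differentiable, positive on $(-1,0)$ and zero elsewhere. Set
$$\chi(t)=\int_t^\infty(s-t)p(s)\,ds,\qquad\ell_0=\ell,\qquad\ell_1=\ell+\chi.$$
Both losses are decreasing, convex, 2-Lipschitz and 2-smooth, and they agree on $[0,\infty)$. For large $N$ we have $\eta\le1/2$. The maps $U_i(t)=t-\eta\ell_i'(t)$ are then increasing bijections with $U_1(t)\ge U_0(t)\ge t$. Put $b_i=U_i^{-k_0}(0)$.

Under $D_i$, a sample is $z=(i,j)$ with $j$ uniform on $[d]$. Let $L((i,j);\theta)=\ell_i(b_i+\theta_j)$ and $A_0=0$. Suppose the training samples use distinct coordinates and all counts are at least $k_0$. The argument of each sample's loss reaches zero after $k_0$ draws, and afterwards it evolves identically under $D_0$ and $D_1$. The observations then coincide.

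Every step of $U_0$ on the negative half-line has length at least $\eta/2$. Hence $b_1\le b_0\le-\beta\tau/2$, and
$$\ell_1(b_1)-\ell_0(b_0)\ge\chi(b_0)\ge\chi(-\beta\tau/2)>0.$$
As $d\to\infty$, the population loss under $D_i$ tends to $\ell_i(b_i)$ and $V_L\to0$. The two-point argument of Appendix A.4, Step 5, completes the proof.

**Second setting.** Use Step 1 of Appendix A.4 with the point masses at $(s,g_s^{-M}(0))$ for $s=1/2$ and $s=1$. When the blocks are distinct, every final loss equals $\log2$ under both laws.

Let $u_k=g_{1/2}^{-k}(0)$ and $v_k=g_1^{-k}(0)$, which are nonpositive. Then $g_{1/2}(u_{k+1})=u_k$ and $g_{1/2}(v_{k+1})\le v_k-\eta/4$. Since $g_{1/2}$ is increasing and 1-Lipschitz, induction gives $u_k-v_k\ge k\eta/4$. As $|\ell'|\ge1/2$ on the negative half-line, $\ell(v_M)-\ell(u_M)\ge\tau/8$. The same two-point argument applies. ∎

### A.6 Proofs of Lemma 3 and Corollary 1

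**Logistic loss.** Absorb the label into $x$. For $\theta\in\mathcal T$, write $x^\top\theta=a+ib$, so that $|b|<\pi/2$. Since $\operatorname{Re}(1+e^{-a-ib})>1$, the loss is holomorphic. Its gradient $-\sigma(-x^\top\theta)x$ has norm at most 1. Moreover,
$$\operatorname{Im}\sigma(-a-ib)=-\frac{\sin b}{2(\cosh a+\cos b)}=-\mu b\qquad\text{for some }\mu\in[0,1/2].$$
A gradient step therefore sends $\operatorname{Im}\theta$ to $(I-\eta_t\mu xx^\top)\operatorname{Im}\theta$, whose norm is no larger.

**Softmax loss.** Here $\theta$ is a matrix with the Frobenius norm. Write the logits as $\theta x=a+ib$, so that $\|b\|<\pi/4$. Put
$$Z=\sum_je^{a_j+ib_j},\qquad Z_0=\sum_je^{a_j},\qquad P_j=\frac{e^{a_j+ib_j}}Z,\qquad p_j=\frac{e^{a_j}}{Z_0}.$$
Since $\operatorname{Re}Z\ge Z_0/\sqrt2$, the loss $\log Z-(\theta x)_y$ is holomorphic. Its gradient $(P-e_y)x^\top$ has norm at most $\sqrt2+1\le3$. Also,
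$$\operatorname{Im}P_j=\sum_k\frac{e^{a_j+a_k}}{|Z|^2}\sin(b_j-b_k)=\sum_k\mu_{jk}(b_j-b_k),$$
with symmetric weights $0\le\mu_{jk}\le2p_jp_k$. Thus $\operatorname{Im}P=Hb$ for a graph Laplacian $H$ satisfying
$$0\le v^\top Hv=\frac12\sum_{j,k}\mu_{jk}(v_j-v_k)^2\le2\sum_jp_jv_j^2\le2\|v\|^2.$$
A step sends $q=\operatorname{Im}\theta$ to $q-\eta_tHqxx^\top$. For fixed $H$, this linear map is self-adjoint with spectrum in $[-1,1]$. This proves Lemma 3. ∎

**Corollary 1.** Let $\varphi_s$ be the convolution of $\varphi$ with the $\mathcal N(0,s^2)$ density. It is entire. On $\mathbb R$ it takes values in $[0,1]$ and satisfies $|\varphi_s-\varphi|\le s$. Since $|\varphi'|\le1$ almost everywhere, $|\varphi_s'(a+ib)|\le e^{b^2/(2s^2)}$.

Thus $h=e^{-\rho^2/(2s^2)}\varphi_s(y\langle x,\theta\rangle)$ is a score with $V_h\le1$. Its training values are determined by the training losses, because $\ell$ is injective. Estimate the test value by $e^{\rho^2/(2s^2)}\big(h(S;A_T)+\widehat{\operatorname{Gap}}_h\big)$. By Theorem 1, the error is at most $s+Ce^{\rho^2/(2s^2)-c\kappa}$. Taking $s=\rho/\sqrt{c\kappa}$ gives the claim. ∎
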